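# The Minimum Blockage of Payment Channel Networks with Long Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadis and Tassiulas showed how a single payment channel should schedule equal payments that can wait until a deadline, and left general networks open. We determine, up to a polylogarithmic factor, how much a network must lose when deadlines are long.

We assume unit payments with a common deadline $d$, arriving as Poisson streams whose rates form a circulation on a connected demand digraph $G$ with $n$ users. A central controller executes them end to end, over connected channels that start with funds on both sides. As $d\to\infty$ with the network fixed, the least expected number of payments lost per $d$ time units lies between $\mathrm{TSP}(G)/44$ and $O(\log^2 n)\cdot\mathrm{TSP}(G)$. Here $\mathrm{TSP}(G)$ is the length of a shortest traveling salesman tour of $G$. Neither bound depends on the rates, the capacities or the channel topology, and the lower bound holds even for clairvoyant policies.

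If every demand arc has a reverse arc, the loss lies between $n/2$ and $n-1$, and both ends are asymptotically sharp. For a directed cycle it is $(\frac12+o(1))\,n\ln n$, and for some demand graphs it is of order $n^2$.

## 1 Introduction

A blockchain confirms few transactions per second, because all its participants must agree on each of them. Payment channel networks (PCNs) move most payments off the chain. Two parties lock funds in a channel and pay each other by changing how the funds are divided, and other users can pay along paths of such channels. A payment fails when the funds lie on the wrong side.

Papadis and Tassiulas [1] studied how waiting reduces these failures. In their model a payment may stay in a buffer until a deadline. For one channel and equal amounts, they showed that the policy PMDE (Process or Match on Deadline Expiration) minimizes blockage. They computed the optimal success rate when there are no buffers. They also observed that a complete PCN with direct routing splits into independent channels, and they left the star and the general network for future work.

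For networks, the first-order picture is known: the demand that can be sustained is a circulation, in which each user receives as much as it sends [2, 3]. Random fluctuations still force losses when deadlines are finite. In this work we ask how small joint routing and scheduling can make these losses.

We consider unit payments, Poisson circulation demand, a common deadline $d$, a central controller, and connected channels funded on both sides. Upper bounds refer to the limit $d\to\infty$ for a fixed network. Our contributions are the following:

- We prove a lower bound on the blockage of every policy, for every $d$. It is governed by the Held–Karp relaxation of the traveling salesman problem on the demand graph.
- We construct an online policy that comes within a factor $O(\log^2 n)$ of this bound. The factor is at most 2 when every demand arc has a reverse arc.
- We find the leading constant for two-way trees, uniform all-to-all demand and directed cycles. The cycle shows that a logarithmic gap to the tour length can really occur.
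- We show that, under uniform all-to-all demand on a complete PCN, running PMDE separately on each channel loses at least $(1-o(1))\,n$ times the optimum.

Section 2 gives background and Section 3 the model. Section 4 contains the main theorem, and Section 5 treats particular demand graphs. Section 6 discusses extensions, Section 7 reviews related work, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Background

**Payment channel operation.** The two balances of a channel are nonnegative integers with a fixed sum, the capacity. A unit payment is feasible along a path if the sending side of every hop holds a coin. Executing it moves one coin across each hop.

**Netting.** Suppose every channel has at least one coin on each side, and payments $i_1\to i_2\to\dots\to i_r\to i_1$ are pending. Execute them in this order along a fixed spanning tree of channels. After $j<r$ payments, the net effect on the balances is that of one payment along the tree from $i_1$ to $i_{j+1}$. Hence no balance becomes negative, and the last payment restores all balances.

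Every nonnegative integer circulation is a sum of cycles. So *any set of pending payments that forms a circulation can be executed, leaving the balances unchanged*.

## 3 Problem formulation

Let $V$ be a set of $n\ge2$ users. The channels form a finite connected graph on $V$ and possibly on further relay nodes, such as a hub. Each channel starts with at least one coin on each side.

The *demand graph* $G=(V,E)$ is a connected digraph without loops, and need not resemble the channel graph. Unit payments arrive on the arcs $e\in E$ as independent Poisson processes of rates $\lambda_e>0$. For $e=(i,j)$ write $\partial_e=\mathbf 1_i-\mathbf 1_j$, and for $x\in\mathbb R^E$ write $\partial x=\sum_e x_e\partial_e$. We assume that the demand is a circulation, $\partial\lambda=0$. In particular, $G$ is strongly connected.

A payment arriving at time $t$ may be executed at any time in $[t,t+d]$, instantaneously, along any feasible path. Otherwise it is dropped at time $t+d$. Buffers are unlimited, and a waiting payment locks no funds. An *online* policy sees all past arrivals and may randomize. A *clairvoyant* policy also sees the future.

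Let $R^\pi(T)$ be the number of payments dropped by time $T$ under policy $\pi$. Define
$$B^\pi=\limsup_{T\to\infty}\frac{\mathbb E R^\pi(T)}{T},\qquad B^*(d)=\inf_{\pi\text{ online}}B^\pi,$$
$$\underline K=\liminf_{d\to\infty}d\,B^*(d),\qquad \overline K=\limsup_{d\to\infty}d\,B^*(d).$$

Thus $\underline K$ and $\overline K$ measure the loss per deadline period. By a change of time unit, the same limits arise if $d$ is fixed and all rates grow in proportion. In particular, they do not change when all rates are multiplied by a constant.

For $\emptyset\ne S\subsetneq V$, let $\delta(S)$ be the set of demand arcs with exactly one end in $S$. Let $\lambda_S$ be the total rate leaving $S$, which equals the total rate entering it. Let $C_S$ be the total capacity of the channels with exactly one end in $S$. We use three parameters of $G$:

- $\mathrm{TSP}(G)$ is the least number of arcs in a closed directed walk that visits every user.
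- $\mathrm{HK}(G)=\min\{\sum_e x_e:\ x\ge0,\ \partial x=0,\ x(\delta(S))\ge2\text{ for all }S\}$ is its Held–Karp relaxation.
- $\gamma(G)$ is the least number such that every arc lies on a directed cycle of at most that length.

Summing the constraints for single users gives $\mathrm{HK}(G)\ge n$. Traub and Vygen [4] proved that this relaxation has integrality ratio at most 22 on every strongly connected digraph. Hence $\mathrm{HK}(G)\le\mathrm{TSP}(G)\le22\,\mathrm{HK}(G)$.

## 4 Minimum blockage in a payment channel network

### 4.1 General case: circulation demand

> **Theorem 1.** In the model of Section 3, let $d_0=\max_S (C_S+1)/(2\lambda_S)$.
>
> (a) For every $d$ and every policy $\pi$, even a clairvoyant one,
> $$B^\pi\ge\frac{\mathrm{HK}(G)}{2(d+d_0)}.$$
> In particular, $\underline K\ge\mathrm{HK}(G)/2\ge \mathrm{TSP}(G)/44$.
>
> (b) Online policies achieve
> $$\overline K\le\min\Big\{\frac{\gamma(G)\,(n-1)}{2},\ \ 100\,\lceil\log_2n\rceil^2\,\mathrm{TSP}(G)\Big\}.$$

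The tour appears for a simple reason. Every cut of the network behaves like one channel, and loses about one payment per deadline period however heavy its traffic is. In the long run both the arrivals and the executions are circulations, so the losses are a circulation too. A circulation that crosses every cut is a fractional tour.

The following lemma gives the loss across one cut. It is proved in Appendix A.

**Lemma 1.** *Let forward and backward payments arrive as independent Poisson processes of rate $\mu$ each, with deadline $d$. Let $c\ge1$ be an integer. Consider any schedule, possibly clairvoyant, in which the numbers of forward and backward executions differ by at most $c$ in every time interval. Then its number of drops satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E R(T)}{T}\ge\frac{2\mu}{c+1+2\mu d}.$$

For the upper bound, the buffers take over the role of channel funds. Arc $e$ can hold any backlog between $0$ and about $\lambda_ed$. The net imbalances that the buffers can store therefore fill about $d\mathcal Z$, where
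$$\mathcal Z=\{\partial q:\ 0\le q\le\lambda\}\ \subset\ H=\Big\{z\in\mathbb R^V:\sum_i z_i=0\Big\}.$$
This polytope has full dimension in $H$, and it is symmetric about $\partial\lambda/2=0$.

Arrivals make the imbalance diffuse with covariance
$$L=\sum_e\lambda_e\,\partial_e\partial_e^{\mathsf T}$$
per unit time. This matrix is invertible on $H$. Removing an imbalance $z\in H$ by dropping payments costs
$$W(z)=\min\Big\{\sum_eu_e:\ u\ge0,\ \partial u=z\Big\}.$$
The function $W$ is finite, subadditive and positively homogeneous, but need not be symmetric.

Call a probability density *regular* if it has an integrable weak gradient. Call a density $p$ on $H$ *admissible* if it is regular and has compact support in the interior of $\mathcal Z$.

**Lemma 2.** *For every admissible density $p$,*
$$\overline K\le\kappa(p):=\frac12\int_HW\big(-L\nabla p(z)\big)\,dz.$$

The policy behind Lemma 2 has the following outline.

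> **Policy PCRI (Process Circulations at Regular Intervals)**
>
> 1. Maintain a random target imbalance whose law is $p$, dilated by $d$.
> 2. After each period of length about $d^{3/2}$, add the period's net arrivals to the target. Then restore the law of the target by the cheapest possible randomized choice of drops.
> 3. Spread these drops evenly over the next period.
> 4. Every $d^{9/10}$ time units, execute a circulation of pending payments that makes the backlog follow the target.

The period is short enough that the arrivals barely change the law of the target, so that restoring it costs at most $(\kappa(p)+o(1))/d$ drops per unit time. It is long enough that the backlog can follow the target smoothly. Appendix B gives the full definition and proof.

We will construct densities by projection. Suppose $y$ has a regular density $g$ on $\mathbb R^k$, and $\Phi:\mathbb R^k\to H$ is linear and onto. Then $\Phi y$ has a regular density $p$, and
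$$\Phi^{\mathsf T}\nabla p(z)=p(z)\;\mathbb E\big[\nabla g(y)/g(y)\ \big|\ \Phi y=z\big].\tag{1}$$
To see this, take a test function $\varphi$ and integrate $\nabla_y[\varphi(\Phi y)]=\Phi^{\mathsf T}\nabla\varphi(\Phi y)$ against $g$ by parts. Regularity follows because $\Phi^{\mathsf T}$ is injective.

**Proof of Theorem 1(a).** Let $x_e^T$ be the expected number of drops on arc $e$ by time $T$, divided by $T$. These vectors are bounded. Let $x$ be a limit point as $T\to\infty$, so that $B^\pi\ge\sum_ex_e$.

The expected arrival vector $\lambda T$ is a circulation. The expected number of pending payments is bounded in $T$. The net amount that any user has paid is bounded by the capacity of its channels. Dividing by $T$ gives $\partial x=0$.

Fix $S$. The total balance held by $S$ in the channels leaving $S$ lies in $[0,C_S]$. Whatever routes are used, it falls by one with each payment out of $S$ and rises by one with each payment into $S$. Other payments leave it unchanged. Lemma 1 therefore applies to the payments on $\delta(S)$ and gives
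$$x(\delta(S))\ge\frac{2\lambda_S}{C_S+1+2\lambda_Sd}\ge\frac1{d+d_0}.$$
Thus $2(d+d_0)x$ is feasible for the Held–Karp program. ∎

**Proof of Theorem 1(b).** We first remove the rates from the problem. On $H$ define the norm $\|\theta\|=\max_e|\langle\partial_e,\theta\rangle|$. If $\|\theta\|<1$, then
$$\tfrac12L\theta=\partial q\qquad\text{with}\qquad q_e=\tfrac12\lambda_e\big(1+\langle\partial_e,\theta\rangle\big)\in(0,\lambda_e),$$
so $\frac12L\theta$ is interior to $\mathcal Z$.

Let $\theta$ have a regular density $f$ with compact support in $\{\|\theta\|<1\}$. The density $p$ of $z=\frac12L\theta$ is then admissible. The chain rule gives $\frac12L\nabla p(z)\,dz=\nabla f(\theta)\,d\theta$. By Lemma 2,
$$\overline K\le\int_HW(-\nabla f(\theta))\,d\theta.\tag{2}$$
We now make two choices of $f$.

*First choice.* Let $f(\theta)$ be proportional to $\psi(\|\theta\|)$. Here $\psi$ equals 1 on $[0,1-2\varepsilon]$, falls linearly to 0 at $1-\varepsilon$, and vanishes afterwards.

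At almost every $\theta$, the gradient of the norm is a vector $v=\pm\partial_e$, and its gradient at $-\theta$ is $-v$. Since $e$ lies on a cycle of length at most $\gamma=\gamma(G)$, we have $W(v)+W(-v)\le\gamma$. Pairing $\theta$ with $-\theta$ bounds the right side of (2) by
$$\frac\gamma2\cdot\frac{\int|\psi'(\|\theta\|)|\,d\theta}{\int\psi(\|\theta\|)\,d\theta}\ \le\ \frac\gamma2\cdot\frac{(1-\varepsilon)^{n-1}-(1-2\varepsilon)^{n-1}}{\varepsilon\,(1-2\varepsilon)^{n-1}}.$$
Here we used that a ball of radius $r$ in $H$ has volume proportional to $r^{n-1}$. As $\varepsilon\to0$, the bound tends to $\gamma(n-1)/2$.

*Second choice.* Put $\ell=\mathrm{TSP}(G)$ and $m=\lceil\log_2n\rceil$. Number the users $1,\dots,n$ in the order of their first visits on a shortest tour. These visits cut the tour into $n$ segments.

Given $z\in H$, let $P_k=z_1+\dots+z_k$. Send flow $P_k-\min_jP_j$ along the segment from user $k$ to user $k+1$, cyclically. The resulting nonnegative flow $u$ has $\partial u=z$, so
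$$W(z)\le2\ell\max_{k<n}|P_k|.\tag{3}$$

We now use the noise of the binary mechanism from differential privacy [5, 6]. For each level $r=0,\dots,m-1$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^r$, the last possibly shorter. Each user lies in one block per level. Each proper prefix is a disjoint union of at most $m$ blocks.

Give the blocks $I$ independent variables $\eta_I$ with density proportional to $e^{-24m|\eta|}$. Let $f_0$ be the density of the orthogonal projection $\theta$ of $\sum_I\eta_I\mathbf 1_I$ onto $H$. By (1), $|\langle\mathbf 1_I,\nabla f_0\rangle|\le24m\,f_0$ for every block $I$. Then (3) gives
$$W(-\nabla f_0)\le48\,\ell m^2f_0 .$$

Let $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$, which is at least $\|\theta\|$. Since $\mathbb E e^{\pm12m\eta_I}=4/3$, Markov's inequality gives
$$\mathbb P(\operatorname{osc}\theta>\tfrac12)\le\sum_i\mathbb P\Big(\Big|\sum_{I\ni i}\eta_I\Big|>\tfrac14\Big)\le2^{m+1}e^{-3m}(4/3)^m<\tfrac12 .$$

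Let $\chi$ be the function of $\operatorname{osc}\theta$ that equals 1 up to $\frac12$, falls linearly to 0 at $\frac34$, and vanishes afterwards. Almost everywhere, $-\nabla\chi$ is either zero or of the form $4(\mathbf 1_i-\mathbf 1_j)$. Also $W(\mathbf 1_i-\mathbf 1_j)\le n-1\le\ell$. Hence
$$\int W\big(-\nabla(\chi f_0)\big)\le48\,\ell m^2+2\ell,\qquad\int\chi f_0\ge\tfrac12 .$$
Taking $f$ proportional to $\chi f_0$ in (2) gives $\overline K\le100\,\ell m^2$. ∎

### 4.2 Special case: two-way demand

Call the demand *two-way* if the reverse of every arc of $G$ is also an arc. The rates must still form a circulation, but need not be symmetric. In this case $\gamma(G)=2$.

**Corollary 1.** *For two-way demand in the model of Section 3,*
$$\frac n2\le\underline K\le\overline K\le n-1 .$$

So with long deadlines an optimally run network loses between one half and one payment per user per deadline period, however unevenly the traffic is distributed.

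## 5 Analytical calculation for particular demand graphs

The next theorem shows how sharp these bounds are. Its $o(1)$ terms refer to $n\to\infty$, taken after the limit in $d$. The proof is in Appendix C.

**Theorem 2.** *In the model of Section 3, the following hold for every choice of channels.*

*(a) If $G$ is a tree with both directions of each edge present, then $\underline K=\overline K=n-1$.*

*(b) If $G$ is the complete digraph and all rates are equal, then $\underline K$ and $\overline K$ are both $(\frac12+o(1))\,n$.*

*(c) If $G$ is a directed cycle, then $\underline K$ and $\overline K$ are both $(\frac12+o(1))\,n\ln n$.*

*(d) For every integer $2\le\gamma\le n$ there is a demand graph with $\gamma(G)=\gamma$ and $\underline K\ge\gamma(n-\gamma+1)/2$.*

*All the lower bounds also hold for clairvoyant policies.*

Parts (a) and (b) show that both ends of Corollary 1 are sharp, the lower one asymptotically. A directed cycle has $\mathrm{TSP}(G)=n$, so by (c) the factor $\log^2n$ in Theorem 1(b) cannot be replaced by $o(\log n)$.

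Part (d) shows that the bound $\gamma(n-1)/2$ is asymptotically sharp whenever $\gamma=o(n)$. For $n\ge3$ and $\gamma=\lceil n/2\rceil$, it gives $\underline K\ge n^2/8$. Since $\overline K\le n(n-1)/2$ always holds, the worst case over circulations has order $n^2$.

We can now compare with the complete PCN discussed in [1], where each payment uses its direct channel. Under uniform all-to-all demand, Lemma 1 applies to each of the $\binom n2$ channels. Any policy with direct routing, including PMDE on every channel, thus loses at least $n(n-1)/2$ payments per deadline period as $d\to\infty$.

By (b), joint routing and scheduling reduces this loss by a factor $(1-o(1))\,n$, and no further asymptotic gain is possible. The reduced loss is achieved even on a star whose channels hold two coins each.

## 6 Extensions and limitations

Longer deadlines only enlarge the set of schedules. Our lower bounds therefore hold when deadlines vary but are at most $d$, and our upper bounds hold when they are at least $d$.

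The upper bounds are asymptotic. How large $d$ must be depends on the demand graph and the rates, and we have not quantified this. PCRI is centralized, and we make no claim about its running time. We do not treat unequal amounts, or protocols in which a waiting payment locks funds on earlier hops.

The largest possible value of $\overline K/\mathrm{TSP}(G)$ is $\Omega(\log n)$ and $O(\log^2n)$. Its exact order remains open.

## 7 Related work

The closest work is [1], which supplies the deadline model and the network question. Sivaraman et al. [2] showed that the throughput of balanced routing is limited by the circulation contained in the demand. Varma and Maguluri [3] stabilize circulation demand in a stochastic network with on-chain rebalancing at rate $O(\varepsilon)$ and mean backlog $O(\varepsilon^{-2})$. Their model has no deadlines. Bai, Xu and Wang [7] study fee savings from reordering payments, and waiting times on one channel. Bienkowski et al. [8] give tight competitive bounds for one channel with unequal amounts and no waiting. We know of no earlier characterization of the optimal deadline loss of a network.

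The analysis of liquidity through the set of reachable wealth vectors comes from work on credit networks [9, 10]. See also Pickhardt [11], who states the cut constraint used in Theorem 1(a). In those papers the set is generated by channel funds. Our polytope $\mathcal Z$ is its analogue for pending payments. Kanoria and Qian [12] bound the optimality gap of backpressure policies in closed networks in terms of the number of circulating units.

Lemma 1 is a variant of classical calculations for queues with constant patience [13], and we claim no novelty for it. Its formula at $d=0$ is the loss in the symmetric case of [1, Theorem 2]. At $c=0$ it is the known formula for matching random points on a line [14, 15].

PCRI follows the idea of discrete-review control in heavy traffic [16]. The dyadic noise in Theorem 1(b) is taken from [5, 6], and related hierarchical constructions appear in dynamic spatial matching [17]. The first constant bound on the Held–Karp integrality ratio for general asymmetric costs is due to Svensson, Tarnawski and Végh [18].

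## 8 Conclusion

For unit payments, Poisson circulation demand and long deadlines, the minimum blockage of a centrally scheduled PCN is determined, up to a factor $O(\log^2 n)$, by the shortest tour of its demand graph. For two-way demand it is determined within a factor of 2 by the number of users alone. It remains to be seen whether decentralized policies can approach these limits at practical deadlines.

## A Proof of Lemma 1

We compare the given schedule with a reference channel of capacity $c$ that receives the same arrivals. The reference channel executes payments as soon as they are feasible, oldest first. Forward payments wait only when the forward balance is 0, and backward payments wait only when it is $c$.

**Step 1: comparison with the reference channel.** Divide the reference channel's drops up to time $T$ into maximal runs in one direction. Take a run other than the first, and assume by symmetry that it is forward. Let $t$ be the time of its last drop, and $s$ the time of the last drop of the preceding run.

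Just after $s$, the forward balance is $c$, and the waiting payments are exactly the backward arrivals of $(s-d,s]$. Just after $t$, the forward balance is 0, and the waiting payments are exactly the forward arrivals of $(t-d,t]$. Also $t-d>s$, and no backward payment is dropped in $(s,t]$.

Write $N^+$ and $N^-$ for the forward and backward arrival counts. The run then has size
$$N^+(s,t-d]-N^-(s-d,t]-c.\tag{4}$$

In the given schedule, the forward arrivals of $(s,t-d]$ can be executed only during $(s,t]$. In that interval the schedule executes at most $N^-(s-d,t]$ backward payments, and so at most $N^-(s-d,t]+c$ forward ones. It therefore drops at least the number (4) during $(s,t]$.

The intervals $(s,t]$ of different runs are disjoint. So $R(T)$ is at least the number of reference drops by time $T$, minus the size of the first run.

**Step 2: the loss rate of the reference channel.** Consider a busy period in which forward payments wait, and let $y$ be the age of the oldest one. The process $y$ starts at 0 and grows at unit speed. It jumps down by an independent $\mathrm{Exp}(\mu)$ interarrival gap at each backward arrival, and also whenever it reaches $d$, which is a drop.

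The busy period ends when $y$ becomes negative. By memorylessness, $-y$ is then $\mathrm{Exp}(\mu)$, independently of the past, and it is the time to the next forward arrival. Each jump ends the period with probability at least $e^{-\mu d}$. Hence the duration $\sigma$ and the number of drops $N$ have exponential tails, and Dynkin's formula applies.

Apart from drops, $y$ has drift 0 and $y^2$ has drift $2/\mu$. On average, a drop changes $y$ by $-1/\mu$ and changes $y^2$ by $2/\mu^2-2d/\mu$. Therefore
$$-\frac1\mu=-\frac{\mathbb EN}{\mu},\qquad\frac2{\mu^2}=\frac2\mu\,\mathbb E\sigma+\Big(\frac2{\mu^2}-\frac{2d}\mu\Big)\mathbb EN .$$
So $\mathbb EN=1$ and $\mathbb E\sigma=d$. The same holds for backward busy periods.

If the busy periods are cut out of the time axis, the balance is a symmetric random walk on $\{0,\dots,c\}$ with uniform stationary law. In this clock, busy periods start at rate $r=2\mu/(c+1)$. By the strong law, the reference channel almost surely drops payments at rate
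$$\frac r{1+rd}=\frac{2\mu}{c+1+2\mu d}.$$

Drops occur in both directions, so the first run is almost surely finite. Step 1 and Fatou's lemma complete the proof. ∎

## B Proof of Lemma 2

Since $W$ is convex, convolving $p$ with a narrow smooth kernel does not increase $\kappa(p)$. We may thus assume that $p$ is smooth. Its support lies in
$$(1-2\varepsilon)\mathcal Z=\{\partial q:\ \varepsilon\lambda\le q\le(1-\varepsilon)\lambda\}$$
for some $\varepsilon>0$. Throughout, $d$ is large, and implied constants may depend on $G$, $\lambda$ and $p$.

Use *slots* of length $h=d^{0.9}$ and *periods* of length $\tau=h\lceil d^{0.6}\rceil\sim d^{1.5}$. Let $A(t)\in\mathbb Z^E$ count the arrivals up to time $t$. Put
$$\xi(t)=\partial A(t),\qquad\xi_k=\xi((k+1)\tau)-\xi(k\tau).$$
The vectors $\xi_k$ are i.i.d., with mean 0, covariance $\tau L$ and $\mathbb E|\xi_k|^3=O(\tau^{3/2})$.

**Step 1: the cost of restoring the density.** Let $Z$ have density $\nu(z)=d^{-(n-1)}p(z/d)$, independently of $\xi_0$, and put $Y=Z+\xi_0$. We claim that $Y$ can be coupled with a vector $Z'\sim\nu$ so that
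$$\mathbb EW(Y-Z')\le(\kappa(p)+o(1))\,\tau/d.\tag{5}$$

The cost $W(y-z)$ is continuous, vanishes on the diagonal and satisfies the triangle inequality. Both laws have finite first moments. By Kantorovich duality [19, Theorem 5.10], an optimal coupling exists, and its cost is the supremum of $\mathbb E\varphi(Y)-\mathbb E\varphi(Z)$ over all $\varphi$ with $\varphi(y)-\varphi(z)\le W(y-z)$.

Such functions $\varphi$ are uniformly Lipschitz, and almost everywhere they satisfy $\langle\nabla\varphi,v\rangle\le W(v)$ for all $v\in H$. Let $F(y)=\mathbb E\varphi(Z+y)$. Then
$$\nabla F(y)=\int\nabla\varphi(z)\,\nu(z-y)\,dz .$$
Further derivatives fall on $\nu$. The second derivatives of $\nu$ have $L^1$ norm $O(d^{-2})$, so the third derivatives of $F$ are $O(d^{-2})$, uniformly in $\varphi$. Taylor's formula gives
$$\mathbb EF(\xi_0)-F(0)=\frac\tau2\int\langle\nabla\varphi,-L\nabla\nu\rangle+O(\tau^{3/2}d^{-2})\le\frac\tau d\Big(\kappa(p)+O(d^{-1/4})\Big).$$
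This proves (5).

**Step 2: the plan.** Draw $Z_0\sim\nu$. At time $(k+1)\tau$, draw $Z_{k+1}$ from the conditional law of $Z'$ given $Y=Z_k+\xi_k$. By induction, each $Z_k$ has law $\nu$ and is independent of $\xi_k$.

Choose a drop vector $u_k\ge0$ of least total with
$$\partial u_k=Z_k+\xi_k-Z_{k+1}.$$
Its expected total is bounded by (5). Also choose a backlog vector $Q_k$ with
$$\partial Q_k=Z_k,\qquad\varepsilon\lambda d\le Q_k\le(1-\varepsilon)\lambda d .$$

Fix a linear right inverse $J:H\to\mathbb R^E$ of $\partial$. For $t=(k+s)\tau$ with $k\ge1$ and $s\in[0,1]$, define the planned cumulative drops and the planned backlog by
$$D(t)=u_0+\dots+u_{k-2}+s\,u_{k-1},$$
$$q(t)=(1-s)(Q_{k-1}+J\xi_{k-1})+s\,Q_k+J\big(\xi(t)-\xi(k\tau)\big).$$
The definitions for consecutive periods agree at their common endpoint. Both use only information available at time $t$, and $D$ is nondecreasing. Moreover,
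$$\partial q(t)=Z_k+(1-s)\,\partial u_{k-1}+\xi(t)-\xi(k\tau)=Z_0+\xi(t)-\partial D(t).$$
Consequently $X(t)=A(t)-D(t)-q(t)+Q_0$ satisfies $\partial X(t)=0$.

**Step 3: the executions.** Let $t_j=jh$. For $t_j\ge\tau$, round the coordinates of $X(t_j)$ in a fixed basis of $\ker\partial$ consisting of integer vectors. This gives an integer vector $X_j=X(t_j)+O(1)$ with $\partial X_j=0$. Put
$$x_j=X_j-X_{j-1},\qquad M_j=X_j+\lfloor D(t_j)-Q_0\rfloor,$$
where the floor is taken in each coordinate. Then
$$M_j-M_{j-1}\ge x_j,\qquad M_j=A(t_j)-q(t_j)+O(1).\tag{6}$$

Number the payments on each arc in order of arrival. *Batch $j$* consists, on each arc $e$, of the payments numbered $M_{j-1,e}+1,\dots,M_{j-1,e}+x_{j,e}$.

At each time $t_j\ge3\tau$, PCRI executes batch $j$ if $x_j\ge0$ and all payments of the batch are pending. Otherwise it does nothing. Payments that are never executed simply expire. Each executed batch is a circulation, so by Section 2 it is feasible and restores the initial balances.

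**Step 4: almost every batch is executed.** Let $\mathcal G_j$ be the event that
$$|A_e(t)-A_e(t')-\lambda_e(t-t')|\le d^{0.8}\quad\text{for all }e\text{ and all }t,t'\in[t_j-3\tau,\,t_j].$$
The exponential maximal inequality for Poisson processes gives $\mathbb P(\mathcal G_j^c)\le\exp(-\Omega(d^{0.1}))$. We show that batch $j$ is executed on $\mathcal G_j$, whatever happened to earlier batches.

Consider $t\in[t_j-d-h,\,t_j]$. On $\mathcal G_j$, all noise terms in $q(t)$ are $O(d^{0.8})$. Hence
$$\tfrac\varepsilon2\,\lambda d\le q(t)\le(1-\tfrac\varepsilon2)\,\lambda d.\tag{7}$$

The vector $u_{k-1}$ in use at time $t$ is $O(d)$. So over any slot in this range, $D$ changes by $O(hd/\tau)$, and $q$ changes by $O(hd/\tau+d^{0.8})$. Both amounts are $O(d^{0.8})$. For every $i$ with $t_j-d\le t_i\le t_j$, it follows that
$$x_i=\lambda h+O(d^{0.8})>0.$$
By (6), $M_i$ increases over this range of $i$.

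Next, (6) and (7) give $M_j\le A(t_j)$ and
$$M_{j-1}\ge A(t_j)-\lambda h-(1-\tfrac\varepsilon2)\lambda d-O(d^{0.8})\ge A(t_j-d).$$
Thus every payment of batch $j$ arrived in $(t_j-d,t_j]$ and has not expired. It could have been executed earlier only in a batch $i$ with $t_j-d<t_i<t_j$. But those batches contain only numbers at most $M_i\le M_{j-1}$. So all of batch $j$ is pending, and it is executed.

**Step 5: the blockage.** By Step 4, the number of executions at time $t_j$ is at least $\mathbf 1_{\mathcal G_j}\sum_ex_{j,e}$. The definitions give $\mathbb E|x_j|^2=O(d^2)$ uniformly in $j$. By the Cauchy–Schwarz inequality, removing the indicator changes the expectation by at most $\exp(-\Omega(d^{0.1}))$.

The sum of the $x_j$ telescopes, and $\mathbb E|q(t)|$ is bounded in $t$. The long-run expected execution rate is therefore at least
$$\sum_e\lambda_e-\frac{\mathbb E\sum_eu_{0,e}}{\tau}-\exp(-\Omega(d^{0.1})).$$
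By (5), $B^{\mathrm{PCRI}}\le(\kappa(p)+o(1))/d$. ∎

## C Proof of Theorem 2

**(a)** The two arcs of each tree edge form a cut $\delta(S)$. These $n-1$ cuts are disjoint, so $\mathrm{HK}(G)\ge2(n-1)$. Now apply Theorem 1(a) and Corollary 1.

**(b)** Corollary 1 gives the lower bound. For the upper bound, scale all rates to $1/n$. Then $L=2I$ on $H$ and $W(z)=\frac12\|z\|_1$, so
$$\kappa(p)=\tfrac12\int\|\nabla p\|_1 .$$

By the max-flow min-cut theorem, $z\in H$ lies in $\mathcal Z$ exactly when $\sum_{i\in S}z_i\le|S|(n-|S|)/n$ for all $S$. Equivalently, $\rho(z)\le1$, where
$$\rho(z)=\max_S\Big(\frac1{|S|}\sum_{i\in S}z_i-\frac1{n-|S|}\sum_{i\notin S}z_i\Big).$$
The function $\rho$ is unchanged by adding a constant to all coordinates, and $\|\nabla\rho\|_1=2$ almost everywhere.

Fix $\varepsilon\in(0,1)$. Let $\eta_i=U_i+\varepsilon U_i'$, where all $U_i,U_i'$ are independent and uniform on $[-1,1]$. The density of $\eta_i$ is a trapezoid of height $\frac12$, so its derivative has $L^1$ norm 1. Let $p_0$ be the density of the orthogonal projection of $\eta$ onto $H$. By (1), $\int\|\nabla p_0\|_1\le n$.

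The vector $(2k/n-1)_{k=1}^n$ has $\rho=1$. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ the sorted coordinates of $\eta$ all lie within $2\varepsilon$ of the corresponding coordinates of this vector. In that case $\rho(\eta)\le1+4\varepsilon$.

Multiply $p_0$ by a cutoff that falls linearly from 1 to 0 as $\rho$ goes from $1+4\varepsilon$ to $1+5\varepsilon$. Normalize the result, and shrink it by the factor $1+6\varepsilon$. This gives an admissible density $p$ with
$$\kappa(p)\le\frac{(1+6\varepsilon)(n+2/\varepsilon)}{2\,(1-o(1))}.$$
Apply Lemma 2, let $n\to\infty$, and then let $\varepsilon\to0$.

**(c)** All rates on a directed cycle are equal. Scale them to 1.

*Lower bound.* Let $m_n$ be the expected maximum of $n$ independent standard normal variables, so that $m_n^2\sim2\ln n$. Cut time into intervals of length $T=4d^2/m_n^2$.

Within one interval, the executions on an arc cannot exceed its arrivals during that interval and the preceding $d$ time units. Any two arcs form a cut, so their execution counts differ by at most the total channel capacity. By the central limit theorem and uniform integrability, the expected minimum of $n$ independent Poisson variables of mean $T+d$ is
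$$T+d-(m_n+o(1))\sqrt T=T-d+o(d)\qquad(d\to\infty).$$

So each interval has $nT$ expected arrivals and at most $n(T-d+o(d))$ expected executions. Hence, even for clairvoyant policies,
$$\underline K\ge\frac{n\,m_n^2}4=(\tfrac12+o(1))\,n\ln n .$$

*Upper bound.* Fix $\beta>0$. Let $\chi$ equal 1 on $[2\varepsilon,1-2\varepsilon]$, vanish outside $(\varepsilon,1-\varepsilon)$, and be linear in between. Let the variables $y_e$, $e\in E$, be independent with density $g(y)$ proportional to $e^{\beta y}\chi(y)$. The density $p$ of $\partial y$ is admissible.

Put $s_e=-g'(y_e)/g(y_e)$, so that $\mathbb Es_e=0$. Here $L=\partial\partial^{\mathsf T}$, and (1) gives
$$-L\nabla p(z)=p(z)\,\mathbb E[\partial s\mid\partial y=z].$$
Constant vectors are circulations, so $W(\partial s)\le\sum_e(s_e-\min_{e'}s_{e'})$. Jensen's inequality now gives
$$\kappa(p)\le\frac n2\,\mathbb E\max_e\frac{g'(y_e)}{g(y_e)}\le\frac n2\left(\beta+n\,\frac{\int e^{\beta y}\max(\chi'(y),0)\,dy}{\int e^{\beta y}\chi(y)\,dy}\right).$$

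As $\varepsilon\to0$, the right side tends to $\frac n2\big(\beta+n\beta/(e^\beta-1)\big)$. For $\beta=\ln n+\ln\ln n$, this is $(\frac12+o(1))\,n\ln n$. Lemma 2 gives the upper bound.

**(d)** Take a directed path on $\gamma-1$ users from $b$ to $a$, with $a=b$ if $\gamma=2$. For each of the other $n-\gamma+1$ users $i$, add the arcs $a\to i$ and $i\to b$.

Each such user lies on exactly one simple directed cycle, of length $\gamma$, and there are no other simple directed cycles. Every nonnegative circulation is a nonnegative combination of these cycles. The Held–Karp constraint for $S=\{i\}$ forces the cycle through $i$ to have coefficient at least 1. Hence $\mathrm{HK}(G)\ge\gamma(n-\gamma+1)$, and Theorem 1(a) completes the proof. ∎
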